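# Optimal erasure/list exponents of the symmetric channel in the large-alphabet limit

Claude

*Autonomous unpublished manuscript*

Here we find the best tradeoff, over all block codes, between the rate, the error exponent and the list-size exponent of Forney's erasure/list decoder [2]. We do this for the $q$-ary symmetric channel with symbol error probability about $q^{-\gamma}$, in the limit $q\to\infty$. Tridenski and Zamir [1] computed the exact error exponent of this decoder for i.i.d. random codebooks, and showed that Forney's bound is tight for that ensemble when the threshold $D$ is nonnegative. We determine how much other codes can gain on this channel.

For $\gamma<1$, they gain nothing in the limit when $D\ge0$. When $D<0$, the optimum is given by a second-order recurrence and is attained by a product of codes of unequal rates. In an explicit range of exponents, which includes all small $|D|$, it is strictly better than every i.i.d. or fixed-composition ensemble, even after expurgation. In that range it meets the sphere-packing bound exactly when $\gamma\le1/3$, and it has infinitely many corners as $\gamma$ decreases to $1/3$. Feedback does not change the limit. For finite $q$, our bounds on the rate differ by a bounded number of bits per symbol, so they are informative only for large alphabets.

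We assume input and output alphabets $\{0,\dots,q-1\}$, a constant $\gamma>0$, and
$$
P(y|x)=q^{-1-\gamma}\quad (y\neq x),\qquad P(x|x)=1-(q-1)q^{-1-\gamma}. \tag{1}
$$
Rates, exponents, thresholds and $\log$ are taken to the base $q$. We write $|t|^+=\max\{t,0\}$ and $\delta\triangleq-\log(1-q^{-\gamma})$. Note that $\delta\to0$ as $q\to\infty$.

A code of length $n$ has $M$ messages, and its decoder returns a list $L(\mathbf y)$, possibly empty. The error probability and the expected number of incorrect messages in the list are
$$
P_e=\frac1M\sum_m\ \sum_{\mathbf y:\,m\notin L(\mathbf y)}P(\mathbf y|m),\qquad
\bar L=\frac1M\sum_m\ \sum_{\mathbf y:\,m\in L(\mathbf y)}\ \sum_{m'\ne m}P(\mathbf y|m'). \tag{2}
$$
A sequence of codes has rate $R$ and exponents $(E_1,E_2)$ if
$$
M=q^{nR+o(n)},\qquad P_e\le q^{-nE_1+o(n)},\qquad \bar L\le q^{-nE_2+o(n)}
$$
as $n\to\infty$ with $q$ fixed. Let $R_q(E_1,E_2)$ be the supremum of such rates.

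Forney's decoder lists $m$ when $P(\mathbf y|m)\ge q^{nD}\sum_{m'\ne m}P(\mathbf y|m')$. By (2), it minimizes $P_e+q^{nD}\bar L$. Hence, with $D\triangleq E_2-E_1$, it attains $(E_1,E_2)$ whenever any decoder does. For $D<0$ both exponents must be tracked: the error exponent alone is infinite for $R<-D$ when all codewords coincide [1, Sec. XVIII].

We also use the following definition. A *profile* is a nonincreasing function $\psi:[0,1]\to[0,\infty)$ for which $\chi(u)\triangleq u+\psi(u)$ is nondecreasing. Put
$$
A(u,v)\triangleq\gamma(1-u)+\chi(v)-\chi(u),\qquad B(u,v)\triangleq\gamma(1-v)-\psi(u).
$$
The profile is *admissible* for $(E_1,E_2)$ if
$$
A(u,v)\ge E_1\quad\text{or}\quad B(u,v)\ge E_2\qquad\text{whenever } 0\le u\le v\le1\text{ and }\psi(u)>0. \tag{3}
$$

**Contents**

- I. Optimal rate (for list decoding)
- II. Explicit list decoding exponent
- III. Optimal rate (for erasure decoding, and for $\gamma\ge1$)
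- IV. Rate of random codebooks
- V. Upper bound for arbitrary codes
- VI. Lower bound by layered codes
- VII. Derivation of the optimal rate for list decoding
- VIII. Derivation of the explicit list decoding exponent
- IX. Derivation of the optimal rate for erasure decoding, and for $\gamma\ge1$
- X. Maximization over $Q$ of the rate of random codebooks
- XI. Comparison of the exponents
- XII. Extension to exponentially large lists
- XIII. Extension to noise with a power-law tail

## I. Optimal rate (for list decoding)

Let $0<\gamma<1$ and $0<E_2<E_1$. Define
$$
a\triangleq1-\frac{E_1}\gamma,\qquad b\triangleq1-\frac{E_2}\gamma,\qquad \beta\triangleq\frac\gamma{1+\gamma},
$$
so that $a<b<1$. Consider the recurrence
$$
z_{-1}=z_0=1,\qquad z_j=z_{j-1}-\beta z_{j-2}. \tag{4}
$$
Let $J$ be the largest index for which $z_1,\dots,z_J$ are all positive. If all terms are positive, set $J=\infty$ and $z_\infty=0$. Put $\lambda_0=0$, and $\lambda_j=\gamma z_{j-2}/z_{j-1}$ for finite $1\le j\le J$. Define
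$$
t_j\triangleq a+(b-a)z_j,\qquad w_j\triangleq\lambda_j-\lambda_{j-1}\ \ (1\le j<J),\qquad w_J\triangleq1-\sum_{1\le j<J}w_j .
$$
Sums over $1\le j\le J$ include the term $j=J$ also when $J=\infty$.

**Theorem 1.** *For $0<\gamma<1$ and $0<E_2<E_1$,*
$$
\lim_{q\to\infty}R_q(E_1,E_2)\;=\;R^*(E_1,E_2)\;\triangleq\max_{\psi\text{ admissible}}\psi(0)\;=\sum_{1\le j\le J}w_j\,|t_j|^+ . \tag{5}
$$
*More precisely, whenever $\delta<E_2$,*
$$
R^*-\frac{2r+2/\gamma}{\log_2q}\;\le\;R_q\;\le\;R^*+\frac\delta\gamma . \tag{6}
$$
*Here $r$ is the number of indices $1\le j\le J$ with $t_j>0$ if this number is finite, and $r=2$ otherwise. The upper bound holds also for encoders with noiseless feedback.*

In the optimal code, layer $j$ occupies a fraction $w_j$ of the digits of each symbol, and carries its own code of rate about $t_j$. This theorem is proved in Sections V–VII.

## II. Explicit list decoding exponent

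**Theorem 2.** *For $0<\gamma<1$ and $0<E_2<E_1\le\gamma$, the equation $R=R^*(E_1,E_2)$ is equivalent to*
$$
E_1=\gamma(1-R)+\sigma(\gamma)\,|D| , \tag{7}
$$
*where*
$$
\sigma(\gamma)=\begin{cases}\gamma, & \gamma\le\frac13,\\[4pt]
\gamma-(1+\gamma)\,\beta^{\nu/2}\,\dfrac{|\sin((\nu+1)\theta)|}{\sin\theta}, & \gamma>\frac13,\end{cases} \tag{8}
$$
*with $\theta=\arccos\big(\tfrac12\sqrt{1+1/\gamma}\,\big)$ and $\nu=\lceil\pi/\theta\rceil$.*

*We have $\beta<\sigma(\gamma)\le\gamma$, with equality on the right if and only if $\gamma\le1/3$. The function $\sigma$ has a corner at each of the points*
$$
\gamma=\frac1{1+2\cos(2\pi/\nu)},\qquad \nu=5,6,7,\dots
$$

Forney's bound with a uniform input gives (7) with $\beta$ in place of $\sigma$. The sphere-packing bound gives it with $\gamma$ in place of $\sigma$ (Section XI). This theorem is proved in Section VIII.

## III. Optimal rate (for erasure decoding, and for $\gamma\ge1$)

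**Theorem 3.** *For $E_1,E_2>0$, with or without noiseless feedback,*
$$
\lim_{q\to\infty}R_q(E_1,E_2)=R^*(E_1,E_2)\triangleq
\begin{cases}\Big|1-\dfrac{E_1+\gamma E_2}{\gamma(1+\gamma)}\Big|^+, & \gamma<1\text{ and }E_2\ge E_1,\\[10pt]
\Big|1-\dfrac{E_1+E_2}{1+\gamma}\Big|^+, & \gamma\ge1.\end{cases} \tag{9}
$$

At positive rates the first line reads $E_1=\gamma(1-R)-\beta D$, which is the limit of Forney's exponent. These are the simple cases: one layer suffices, and the converse is essentially Singleton's argument [8] followed by a test between two codewords. This theorem is proved in Section IX.

## IV. Rate of random codebooks

**Theorem 4.** *Let $0<\gamma<1$, $\ \delta<E_2<E_1$, and*
$$
2|D|\le(1+\gamma)(\gamma-E_2). \tag{10}
$$
*Let $Q$ be any input distribution. For each $n$, draw $\lceil q^{nR}\rceil$ pairwise independent codewords from a common distribution that is at most $q^{o(n)}Q^n$. If*
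$$
R>a+\beta(b-a)+\delta/\gamma, \tag{11}
$$
*then, with probability one, no sequence of subcodes with $q^{nR-o(n)}$ words has exponents $(E_1,E_2)$, under any decoder.*

The theorem covers i.i.d. codebooks, fixed-composition codebooks whose types tend to $Q$ and have its support, and the usual expurgation of both. It covers ensemble averages too, since exponents attained on average are attained almost surely, by Markov's inequality and the Borel–Cantelli lemma.

Condition (10) implies $E_1<\gamma$, so the optimal rate is $a+\sigma(b-a)$. For large $q$ this strictly exceeds the right-hand side of (11). This theorem is proved in Section X.

## V. Upper bound for arbitrary codes

We first pass to a subcode whose tree of prefixes is regular. This is a standard pigeonhole device, used for example in [12]. Let $K$ consist of $n$ and the multiples of $\lceil\sqrt n\rceil$ in $[0,n]$.

**Lemma 1.** *Every codebook of $M$ words, not necessarily distinct, has a set $\mathcal M$ of at least $M(1+\ln M)^{-|K|}$ messages with the following property. For each $k\in K$ there is a number $N_k$ such that every prefix of length $k$ occurring in $\mathcal M$ is shared by exactly $N_k$ messages of $\mathcal M$.*

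*Proof:* If at most $M$ positive numbers $s_1\ge s_2\ge\cdots$ have sum $S$, then $\max_i is_i\ge S/(1+\ln M)$, because $S\le(\max_i is_i)\sum_{i\le M}1/i$.

Treat the levels $k\in K$ in decreasing order. At level $n$ the units are single messages. At each later level they are the groups kept at the previous level, which have equal sizes. Group the units by their prefix of length $k$, and let $s_1\ge s_2\ge\cdots$ be the numbers of units in the groups. For the maximizing $i$, keep $s_i$ units from each of the $i$ largest groups.

This retains at least a fraction $1/(1+\ln M)$ of the messages. Only whole units are deleted, so the levels already treated stay regular. $\square$

**Lemma 2.** *Suppose that a sequence of codes, possibly with feedback, has rate $R$ and exponents $(E_1+\delta,E_2+\delta)$. Then the functions $k/n\mapsto\frac1n\log N_k$ converge along a subsequence to a profile $\psi$ with $\psi(0)=R$, which is admissible for $(E_1,E_2)$. Moreover, whenever $0\le u\le v\le1$ and $\psi(u)>0$,*
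$$
\gamma(1-v)\ge E_1\quad\text{or}\quad(1+\gamma)(1-u)-(1-v)\ge E_2, \tag{12}
$$
$$
(1+\gamma)(1-v)\ge E_1\quad\text{or}\quad(1+\gamma)(v-u)\ge E_2. \tag{13}
$$

*Proof:* With feedback, the $i$-th input is a function of $m$ and $y_1,\dots,y_{i-1}$. In that case let the codeword $\mathbf x_m$ be the sequence sent for $m$ when the channel makes no errors.

By (1), all transition probabilities are at least $q^{-1-\gamma}$, and $P(x|x)\ge q^{-\delta}$. So if $\mathbf y$ agrees with the symbols sent for $m$ in at least $k$ positions, then
$$
P(\mathbf y|m)\ge p_k\triangleq q^{-n\delta-(1+\gamma)(n-k)}. \tag{14}
$$

Lemma 1 gives $N_0=|\mathcal M|=Mq^{-o(n)}$. For $k\le l$ in $K$ we have $1\le N_k/N_l\le q^{l-k}$. The linear interpolations of $k/n\mapsto\frac1n\log N_k$ are therefore profiles. They are bounded and 1-Lipschitz, so a subsequence converges uniformly to a profile $\psi$ with $\psi(0)=R$.

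Suppose that for every $m\in\mathcal M$ we have a set $\Omega_m$ of at least $\omega$ outputs, on which
$$
P(\mathbf y|m)\ge\alpha,\qquad\sum_{m'\ne m}P(\mathbf y|m')\ge\alpha' .
$$
Among the pairs $(m,\mathbf y)$ with $\mathbf y\in\Omega_m$, either at least half have $m\notin L(\mathbf y)$, or at least half have $m\in L(\mathbf y)$. By (2),
$$
P_e\ge q^{-o(n)}\omega\alpha\qquad\text{or}\qquad\bar L\ge q^{-o(n)}\omega\alpha'. \tag{15}
$$

Fix $u\le v$ with $\psi(u)>0$, and choose $k\le l$ in $K$ with $k/n\to u$ and $l/n\to v$. For large $n$ in the subsequence, $N_k\ge2$. Call $m'\in\mathcal M\setminus\{m\}$ a *neighbor* of $m$ if their codewords have the same prefix of length $k$. We make three choices of $\Omega_m$.

1) Take all outputs whose prefix of length $l$ is that of some neighbor of $m$. There are $N_k/N_l$ such prefixes if $N_l\ge2$, and $N_k-1$ if $N_l=1$. Each belongs to at least $N_l/2$ messages other than $m$. Thus we can use
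$$
\omega=\tfrac12(N_k/N_l)\,q^{n-l},\qquad\alpha=p_k,\qquad\alpha'=\tfrac12N_l\,p_l .
$$
Then $-\frac1n\log(\omega\alpha)\to A(u,v)+\delta$ and $-\frac1n\log(\omega\alpha')\to B(u,v)+\delta$. One of the alternatives in (15) holds infinitely often, and (3) follows.

2) Take all outputs with the same prefix of length $l$ as $\mathbf x_m$. Here $\omega=q^{n-l}$, $\alpha=p_l$ and $\alpha'=p_k$. This gives (12).

3) Fix a neighbor $m'$. Take the single output that equals the symbol sent for $m$ at each time $i\le l$, and the symbol sent for $m'$ at each time $i>l$. Here $\omega=1$, $\alpha=p_l$ and $\alpha'=p_{k+n-l}$. This gives (13). $\square$

*Discussion:* The function $A$ has a meaning in the duality of [1], where a decoding error is an encoding success. The term $\gamma(1-u)$ is the cost of replacing the output by uniform noise after time $nu$. The term $\chi(v)-\chi(u)$ is an encoding success exponent. It measures the probability that a codeword with the transmitted prefix reproduces this noise from time $nu$ to time $nv$.

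A uniform random codebook has $\psi(u)=|R-u|^+$, so this term vanishes for all $v\le R$. The codes below make it positive by being worse source codes.

## VI. Lower bound by layered codes

In this section, $w_1,\dots,w_r>0$ with $\sum_j w_j\le1$, and $t_1,\dots,t_r\in(0,1]$, are arbitrary. They define a profile
$$
\psi(u)=\sum_{j=1}^rw_j|t_j-u|^+,\qquad t\triangleq\max_jt_j. \tag{16}
$$

Let $q_j=\lfloor q^{w_j}\rfloor$ and $k_j=\lfloor nt_j\rfloor$. A $q_j$-ary word agrees in at least $k_j$ positions with at most $2^nq_j^{\,n-k_j}$ words. Gilbert's greedy selection [11] therefore gives a $q_j$-ary code $\mathcal C_j$ with $\lceil2^{-n}q_j^{k_j}\rceil$ words, any two of which agree in fewer than $k_j$ positions.

Embed the product of the $r$ alphabets in the input alphabet, and let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_r$. Since $q_j\ge q^{w_j}/2$, its rate is at least
$$
\psi(0)-2r\log2. \tag{17}
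$$
This is the layout of priority encoding transmission [9], where it protects parts of a message unequally against erasures. Here all parts of the message are equally important.

Distinct words of $\mathcal C$ differ in some layer, so they agree in fewer than $nt$ positions. We need one more property.

**Lemma 3.** *Let $I\subseteq I'$ be sets of $ns$ and $nv$ positions. The words of $\mathcal C$ that agree with a given codeword on $I$ have at most $q^{n[\psi(s)-\psi(v)]}$ distinct restrictions to $I'$. In particular, there are at most $q^{n\psi(s)}$ such words.*

*Proof:* Any $k_j$ symbols determine a word of $\mathcal C_j$. If $ns\ge k_j$, layer $j$ is determined. Otherwise, its restriction to $I'$ is determined by $\min\{nv,k_j\}-ns$ further symbols. In both cases, the number of free symbols is at most $n(|t_j-s|^+-|t_j-v|^+)$. Multiply over the layers, using $q_j\le q^{w_j}$. For the last claim take $v=1$. $\square$

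For $u,v\in[0,1]$, define
$$
\bar A(u,v)\triangleq\gamma(1-u)+\chi(v)-\chi(\min\{u,v,t\}),\qquad
\bar B(u,v)\triangleq\gamma(1-v)+u-\chi(\min\{u,t\}).
$$

**Lemma 4.** *Suppose that*
$$
\bar A(u,v)\ge E_1\quad\text{or}\quad\bar B(u,v)\ge E_2\qquad\text{whenever }u,v\in[0,1]\text{ and }u+v\le1+t. \tag{18}
$$
*Then $\mathcal C$ has a decoder with $P_e\le4^nq^{-nE_1}$ and $\bar L\le4^nq^{-nE_2}$.*

*Proof:* Let $u_m$ be the fraction of positions in which $\mathbf x_m$ agrees with $\mathbf y$. The only property of the channel that we use is
$$
P(\mathbf y|m)\le q^{-n(1+\gamma)(1-u_m)}. \tag{19}
$$
List $m$ if $\bar B(u_m,u_{m'})\ge E_2$ for all $m'\ne m$. Rules of this general form appear in [10] and [4].

For $m\ne m'$, let $S$ and $S'$ be the sets on which $\mathbf x_m$ and $\mathbf x_{m'}$ agree with $\mathbf y$. Write $|S|=nu$, $|S'|=nv$ and $|S\cap S'|=ns$. The two codewords agree on $S\cap S'$, so $s\le\min\{u,v,t\}$ and $u+v\le1+s\le1+t$. There are at most $4^n$ pairs $(S,S')$, and we bound the contribution of each.

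When $m'$ is sent, the contribution of $(S,S')$ to the expected number of listed $m\ne m'$ is
$$
\overset{(a)}{\le}\;q^{n\psi(s)}\cdot q^{n(1-u-v+s)}\cdot q^{-n(1+\gamma)(1-v)}
=q^{-n[\gamma(1-v)+u-\chi(s)]}\;\overset{(b)}{\le}\;q^{-n\bar B(u,v)}\;\overset{(c)}{\le}\;q^{-nE_2}.
$$
When $m$ is sent, the probability that some $m'$ with sets $(S,S')$ excludes it from the list is
$$
\overset{(d)}{\le}\;q^{n[\psi(s)-\psi(v)]}\cdot q^{n(1-u-v+s)}\cdot q^{-n(1+\gamma)(1-u)}
=q^{-n[\gamma(1-u)+\chi(v)-\chi(s)]}\;\overset{(b)}{\le}\;q^{-n\bar A(u,v)}\;\overset{(e)}{\le}\;q^{-nE_1}.
$$

Explanation of steps:

(a) counts the messages $m$ by Lemma 3, then counts the values of $\mathbf y$ outside $S\cup S'$, and applies (19);

(b) holds because $\chi$ is nondecreasing and $s\le\min\{u,v,t\}$;

(c) holds because only pairs with $\bar B(u,v)\ge E_2$ contribute;

(d) counts outputs: $\mathbf y$ is fixed on $S$, its restrictions to $S'$ are counted by Lemma 3, and its other symbols are free;

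(e) follows from (18), because exclusion requires $\bar B(u,v)<E_2$. $\square$

Condition (18) concerns all patterns of agreement, while the converse used only nested prefixes. The next lemma shows that nothing was lost.

**Lemma 5.** *Let $\gamma<1$ and $E_2\le E_1$. If the profile (16) is admissible for $(E_1,E_2)$, then (18) holds.*

*Proof:* By continuity, the alternative in (3) holds for all $u\le\min\{v,t\}$, including $u=t$. Assume $\bar B(u,v)<E_2$.

If $u\le\min\{v,t\}$, then $\bar A=A$ and $\bar B=B$, so $\bar A(u,v)\ge E_1$.

If $v<u\le t$, then $B(u,u)<\bar B(u,v)<E_2$. Hence $\bar A(u,v)=\gamma(1-u)=A(u,u)\ge E_1$.

If $u>t$, put $v_0=v-(u-t)/\gamma$. Since $\chi(t)=t$, we have $\gamma(1-v_0)=\bar B(u,v)<E_2$. Condition (3) at $(t,t)$ gives $\gamma(1-t)\ge E_2$, so $t<v_0<v$. Now $B(t,v_0)<E_2$, and therefore $A(t,v_0)\ge E_1$. Finally,
$$
\bar A(u,v)=\gamma(1-u)+v-t=A(t,v_0)+(u-t)\Big(\frac1\gamma-\gamma\Big)\ge E_1.\qquad\square
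$$

## VII. Derivation of the optimal rate for list decoding

We return to the notation of Section I, and start with the recurrence.

**Lemma 6.** *We have $J\ge2$. The numbers $\lambda_j$, $0\le j<J$, are strictly increasing and less than $1$. If $\gamma\le1/3$, then $J=\infty$ and $z_j\downarrow0$. If $\gamma>1/3$, then $J=\nu-3$ and $\lambda_{J-1}\ge1-\gamma^2$.*

*Proof:* Since $\beta<1/2$, both $z_1=1-\beta$ and $z_2=1-2\beta$ are positive. From (4),
$$
\lambda_{j+1}=\frac{\gamma(1+\gamma)}{1+\gamma-\lambda_j}\quad(0\le j<J),\qquad\quad
(1+\gamma)z_{j+1}=z_{j-1}-\gamma z_{j-2}\quad(j\ge1). \tag{20}
$$
For finite $1\le j\le J$, the second identity shows that $\lambda_j<1$ if and only if $z_{j+1}>0$. The first identity, with $\lambda_0<\lambda_1$, shows that the $\lambda_j$ increase. If $J$ is finite, then $\lambda_J\ge1$, which by the first identity means $\lambda_{J-1}\ge1-\gamma^2$.

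If $\gamma\le1/3$, then $\beta\le1/4$, and induction in (4) gives $z_j\ge z_{j-1}/2>0$. The sequence decreases to a limit $z$ with $z=z-\beta z$, so $z=0$.

If $\gamma>1/3$, then $2\sqrt\beta\cos\theta=1$ with $0<\theta<\pi/4$, and (4) is solved by
$$
z_j=\beta^{(j+1)/2}\,\frac{\sin((j+2)\theta)}{\sin\theta}. \tag{21}
$$
The first nonpositive term has $j+2=\nu$. $\square$

Thus the $w_j$ are nonnegative and sum to $1$, and $b=t_{-1}=t_0>t_1>\dots\ge t_J\ge a$.

Next, we rewrite admissibility as a functional inequality. For a function $\psi$, put
$$
g(u)\triangleq b-\psi(u)/\gamma,\qquad F_g(u)\triangleq g(u)-u-\beta\,[\,g(g(u))-a\,].
$$
Substitution of $\psi=\gamma(b-g)$ gives
$$
B(u,v)<E_2\iff v>g(u),\qquad\quad A(u,g(u))=E_1+(1+\gamma)F_g(u). \tag{22}
$$
Also, $A(u,v)$ is nondecreasing in $v$, and $A(u,u)\ge E_1$ if and only if $u\le a$.

**Lemma 7.**

*(i) If $\psi$ is admissible, $u\in[0,1]$, $u>a$ and $g(u)<b$, then $g(u)\ge u$ and $F_g(u)\ge0$.*

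*(ii) Let $\psi:\mathbb R\to[0,\infty)$ be nonincreasing, with $u+\psi(u)$ nondecreasing. If $F_g(u)\ge0$ for all $u>a$ with $\psi(u)>0$, then the restriction of $\psi$ to $[0,1]$ is admissible.*

*Proof:* (i) Here $\psi(u)>0$ and $A(u,u)<E_1$. So $B(u,u)\ge E_2$, that is, $u\le g(u)<1$. For $g(u)<v\le1$, (3) and (22) force $A(u,v)\ge E_1$. Let $v\downarrow g(u)$.

(ii) Let $u\le v$, $\psi(u)>0$ and $B(u,v)<E_2$. If $u\le a$, then $A(u,v)\ge A(u,u)\ge E_1$. If $u>a$, then $A(u,v)\ge A(u,g(u))\ge E_1$ by (22). $\square$

The candidate for the maximum in (5) is
$$
\Psi(u)\triangleq\sum_{1\le j\le J}w_j|t_j-u|^+,\qquad G(u)\triangleq b-\Psi(u)/\gamma,\qquad u\in\mathbb R .
$$

**Lemma 8.** *For $0\le j<J$, the function $G$ maps $[t_{j+1},t_j]$ affinely onto $[t_j,t_{j-1}]$, with $G(t_{j+1})=t_j$, and $F_G\le0$ on $[t_{j+1},t_j]$. The restriction of $\Psi$ to $[0,1]$ is admissible.*

*Proof:* On $[t_1,t_0]$ we have $G=b$ and $F_G(u)=t_1-u\le0$.

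For $1\le j<J$, the slope of $G$ on $[t_{j+1},t_j]$ is $\lambda_j/\gamma=z_{j-2}/z_{j-1}$. By (4), this interval has length $(b-a)\beta z_{j-1}$. So $G$ increases across it by $(b-a)\beta z_{j-2}=t_{j-1}-t_j$. Starting from $G(t_1)=t_0$, we obtain $G(t_{j+1})=t_j$.

It follows that $F_G$ is affine on each of these intervals. At their endpoints, (4) gives
$$
F_G(t_j)=t_{j-1}-t_j-\beta(t_{j-2}-a)=0\qquad(j\ge1).
$$
Hence $F_G=0$ on $[t_{j+1},t_j]$ for $1\le j<J$. If $J=\infty$, these intervals cover $(a,t_1]$.

If $J$ is finite, consider $u\le t_J$. There $G$ has slope $1/\gamma$ and $G(u)\le t_{J-1}$. To the left of $t_{J-1}$, the slope of $G$ is at least $\lambda_{J-1}/\gamma\ge(1-\gamma^2)/\gamma$. So to the left of $t_J$, the slope of $F_G$ is at most
$$
\frac1\gamma-1-\beta\,\frac{1-\gamma^2}{\gamma^2}=0,
$$
and $F_G(u)\ge F_G(t_J)=0$.

In both cases $F_G\ge0$ on $(a,t_1]$, and Lemma 7(ii) applies. $\square$

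**Lemma 9.** *Every admissible profile satisfies $\psi\le\Psi$ on $[\,|t_J|^+,1]$, and $\psi(0)\le\Psi(0)$.*

*Proof:* We show, by induction on finite $j\le J$, that $g\ge G$ on $[\,|t_j|^+,1]$.

Let $|b|^+<u\le1$. If $g(u)<b$, Lemma 7(i) would give $g(u)\ge u>b$. So $g=b=G$ on this interval, and by continuity also at its left end. This is the case $j=0$.

Assume the claim for some $j<J$. Take $u_0\in[t_{j+1},t_j]$ with $u_0\ge0$, and put $s=G(u_0)$. By Lemma 8, $u_0\le t_j\le s\le b$, so the induction hypothesis gives $g(s)\ge G(s)$.

Suppose that $g(u_0)<s$. Since $g(1)=b$, there is a first point $u_1>u_0$ with $g(u_1)=s$. Lemma 7(i) gives $F_g\ge0$ on $(u_0,u_1)$. Letting $u\uparrow u_1$, we obtain
$$
s-u_1\;\ge\;\beta\,[g(s)-a]\;\ge\;\beta\,[G(s)-a]\;\overset{(*)}{\ge}\;s-u_0,
$$
where $(*)$ is the inequality $F_G(u_0)\le0$. This contradicts $u_1>u_0$, and the induction is complete.

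Thus $\psi\le\Psi$ on $[u_*,1]$, where $u_*=|t_J|^+$; for $J=\infty$ the left end follows by continuity. Since $\Psi$ has slope $-1$ to the left of $t_J$,
$$
\psi(0)\le u_*+\psi(u_*)\le u_*+\Psi(u_*)=\Psi(0).\qquad\square
$$

*Proof of Theorem 1:* Lemmas 8 and 9 show that the maximum in (5) equals $\Psi(0)$, which is the explicit sum. Adding the same number $\epsilon$ to $E_1$ and $E_2$ shifts $a$, $b$ and all the $t_j$ by $-\epsilon/\gamma$. It therefore changes $R^*$ by at most $|\epsilon|/\gamma$.

The upper bound in (6) follows from Lemma 2, applied to $(E_1-\delta,E_2-\delta)$.

For the lower bound, suppose first that only finitely many $t_j$ are positive. Take the function $\Psi$ that belongs to $(E_1+\log4,E_2+\log4)$. On $[0,1]$ it either vanishes, in which case the bound is trivial, or has the form (16) with at most $r$ layers. By Lemmas 8, 5 and 4, the layered code has exponents $(E_1,E_2)$. By (17), its rate is at least $R^*-(\log4)/\gamma-2r\log2$, as required.

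Infinitely many $t_j$ are positive only if $\gamma\le1/3$ and $a\ge0$. Then $G(a)=\lim_jG(t_j)=a$, so $R^*=a+\Psi(a)=a+\gamma(b-a)$. In this case we replace $\Psi$ by
$$
\widetilde\Psi(u)=2\gamma\Big|\frac{a+b}2-u\Big|^++(1-2\gamma)\,|a-u|^+, \tag{23}
$$
which has the same value at $0$. For (23) we have $g(u)=\min\{b,2u-a\}$ when $u\ge a$, and so
$$
F_g(u)\ge(1-4\beta)(u-a)\ge0,\qquad a\le u\le\tfrac{a+b}2 .
$$
By Lemma 7(ii), (23) is admissible for any $a<b<1$. The same shift by $\log4$ now gives (6) with $r=2$. $\square$

*Discussion:* Many layers can be necessary. Let $\gamma>1/3$ and $a\ge0$, and let $\psi$ attain the maximum in (5). Equality in Lemma 9 forces $g(t_J)=t_{J-1}$. If $g(t_j)=t_{j-1}$ with $j\ge2$, then $F_g(t_j)\ge0$ gives $g(t_{j-1})\le t_{j-2}$, and Lemma 9 makes this an equality.

So $\psi$ passes through all the points $(t_j,\Psi(t_j))$, $1\le j\le J$. No line contains three of them, so an optimal profile of the form (16) needs at least $J/2-1$ layers. This number tends to infinity as $\gamma\downarrow1/3$, although two layers suffice at $\gamma=1/3$.

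## VIII. Derivation of the explicit list decoding exponent

*Proof of Theorem 2:* Here $a\ge0$, so all the $t_j$ are nonnegative, and (5) becomes
$$
R^*=a+(b-a)\,\sigma,\qquad\sigma\triangleq\sum_{1\le j\le J}w_jz_j .
$$
This is (7). Since $w_1z_1=\beta$ and $w_2z_2>0$, we have $\sigma>\beta$.

To evaluate $\sigma$, use $R^*=t_J+\Psi(t_J)=t_J+\gamma[b-G(t_J)]$. For $J=\infty$ this gives $\sigma=\gamma$. For finite $J$, by Lemma 8, (20) and Lemma 6,
$$
\sigma=\gamma+z_J-\gamma z_{J-1}=\gamma+(1+\gamma)z_{J+2}=\gamma+(1+\gamma)z_{\nu-1}.
$$
Now $\pi<(\nu+1)\theta<2\pi$, so $z_{\nu-1}<0$ by (21). This gives (8) and $\sigma<\gamma$.

The integer $\nu$ changes at $\theta=\pi/\nu$, $\nu\ge5$, that is, at $\gamma=1/(1+2\cos(2\pi/\nu))$. The two expressions for $\sigma$ that meet there differ by
$$
(1+\gamma)(z_{\nu-1}-z_\nu)=\gamma z_{\nu-2}.
$$
By (21), this difference has a simple zero at that point. So $\sigma$ is continuous there, with unequal one-sided derivatives. $\square$

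## IX. Derivation of the optimal rate for erasure decoding, and for $\gamma\ge1$

*Proof of Theorem 3:* Let $t<1$ denote the expression inside $|\cdot|^+$ in (9). It is continuous in $(E_1,E_2)$, so the shifts by $\delta$ and $\log4$ in Lemmas 2 and 4 disappear as $q\to\infty$. We omit them.

For the upper bound, let $\psi$ be the profile from Lemma 2. Suppose that $\psi(u)>0$ for some $u>t$, and put $c=(1-u)/(1-t)<1$.

- In the first case of (9), take $v=1-cE_1/\gamma$ in (12). Here $v\ge u$ because $E_1\le E_2$.
- In the second case, take $v=1-cE_1/(1+\gamma)\ge u$ in (13).

In both cases the two left-hand sides equal $cE_1$ and $cE_2$, a contradiction. Hence $\psi(|t|^+)=0$, and $R=\psi(0)\le|t|^+$.

For the lower bound, assume $t>0$ and use one layer with $w_1=1$ and $t_1=t$. Then
$$
\bar A=\gamma(1-u)+|v-t|^+,\qquad\bar B=\gamma(1-v)+u-t .
$$
If $\gamma<1$, then $|v-t|^+\ge\gamma^2(v-t)$, and so
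$$
\bar A+\gamma\bar B\ge\gamma(1+\gamma)(1-t)=E_1+\gamma E_2 .
$$
If $\gamma\ge1$ and $u+v\le1+t$, then
$$
\bar A+\bar B\ge2\gamma-(\gamma-1)(u+v)-2t\ge(1+\gamma)(1-t)=E_1+E_2 .
$$
Either inequality implies (18). Lemma 4 and (17) complete the proof. $\square$

## X. Maximization over $Q$ of the rate of random codebooks

*Proof of Theorem 4:* Let $\kappa=H(Q)\in[0,1]$. We first show that the profile must be $|R-\kappa u|^+$.

For $\epsilon>0$, call a message *typical* if, for every $0\le k\le n$:

- its prefix of length $k$ has $Q^k$-probability between $q^{-\kappa k-n\epsilon}$ and $q^{-\kappa k+n\epsilon}$;
- at most $q^{|nR-\kappa k|^++2n\epsilon}$ other messages share this prefix.

The first property fails with exponentially small probability, by Hoeffding's inequality. Given a codeword with the first property, the expected number of other words with the same prefix of length $k$ is at most $q^{nR-\kappa k+n\epsilon+o(n)}$. By Markov's inequality, the second property also fails with exponentially small probability.

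Markov's inequality and the Borel–Cantelli lemma now show that, with probability one, for every rational $\epsilon>0$, the fraction of atypical messages decays exponentially in $n$. Fix such a sequence of codebooks. Suppose that it has subcodes with $q^{nR-o(n)}$ words and exponents $(E_1,E_2)$, and apply Lemmas 1 and 2 to them.

For large $n$, at least half of $\mathcal M$ is typical. The typical messages have at most $q^{\kappa k+n\epsilon}$ distinct prefixes of length $k$. Therefore
$$
\max\big\{1,\ \tfrac12|\mathcal M|\,q^{-\kappa k-n\epsilon}\big\}\;\le\;N_k\;\le\;1+q^{|nR-\kappa k|^++2n\epsilon}.
$$
Since $\epsilon$ is arbitrary, $\psi(u)=|R-\kappa u|^+$, and this profile is admissible for $(E_1-\delta,E_2-\delta)$.

That pair also satisfies (10), and its $a$ and $b$ are larger by $\delta/\gamma$. It remains to prove that, under (10), admissibility of $|R-\kappa u|^+$ for $(E_1,E_2)$ implies
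$$
R\le a+h,\qquad h\triangleq\beta(b-a)=\frac{E_1-E_2}{1+\gamma}.
$$
Condition (10) reads $2(b-a)\le(1+\gamma)b$. It gives $a>0$ and $b\ge2h/\gamma$.

Let $R>0$. Condition (3) at $u=v=1$ forces $\psi(1)=0$, so $\kappa>0$ and $t\triangleq R/\kappa\le1$. If $t<h$, then $R\le t<a+h$. Otherwise apply (3) at $(t-h,t)$, where
$$
B=\gamma(1-t)-\kappa h,\qquad A=B+E_1-E_2 .
$$
Both alternatives say $B\ge E_2$. Thus $t\le b-\kappa h/\gamma$, and
$$
R\le\kappa b-\kappa^2h/\gamma\;\overset{(*)}{\le}\;b-h/\gamma=a+h,
$$
where $(*)$ holds because the quadratic increases on $[0,1]$ when $b\ge2h/\gamma$. $\square$

## XI. Comparison of the exponents

Forney [2] proved that i.i.d. codebooks attain the exponents $(E_{\rm bound},E_{\rm bound}+D)$, where, in the notation of [1],
$$
E_{\rm bound}=\sup_{0\le\rho,s\le1}\Big\{-\log\sum_{x,y}Q(x)P(y|x)\Big[\sum_{\hat x}Q(\hat x)\Big(\frac{P(y|\hat x)}{P(y|x)}\Big)^{s}\Big]^\rho-s\rho D-\rho R\Big\}.
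$$
For $\gamma<1$, take $Q$ uniform, $\rho=\gamma$ and $s=1/(1+\gamma)$. Since $\sum_xQ(x)P(y|x)^{1/(1+\gamma)}\le2/q$, we obtain
$$
E_{\rm bound}\ge\gamma(1-R)-\beta D-(1+\gamma)\log2 .
$$
So i.i.d. codebooks attain, in the limit, the first line of (9). They also attain the rate $a+\beta(b-a)$, which shows that Theorem 4 is asymptotically tight.

Fixed-composition codebooks improve on Forney's bound for some channels [5], and their exact exponents are known [3], [4]. By Theorem 4, under (10) they give no improvement here to leading order.

In the other direction, for $D<0$ Forney's decoder lists at most $1+q^{n|D|}$ messages. The sphere-packing bound for lists [6] therefore gives $E_1\le E_{\rm sp}(R+D)$. For $0<R+D<1$, this bound tends to $\gamma(1-R)+\gamma|D|$. It corresponds to the case $u=v$ of (3).

Splitting the block in time, as in Lemma 2, goes back to the straight-line bound of [6], which was extended to erasure decoding with feedback in [7]. The gain over sphere packing comes here from imposing (3) at all pairs of times on one profile.

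For $\gamma<1$ and $D<0$, under (10), the three exponents thus have the form $\gamma(1-R)+c\,|D|$, with the following coefficients $c$.

| $\gamma$ | Random codebooks ($\beta$) | All codes ($\sigma$) | Sphere packing ($\gamma$) | Layers used |
|---|---|---|---|---|
| $1/4$ | $1/5$ | $1/4$ | $1/4$ | 2 |
| $1/3$ | $1/4$ | $1/3$ | $1/3$ | 2 |
| $2/5$ | $2/7$ | $135/343$ | $2/5$ | 6 |
| $1/2$ | $1/3$ | $4/9$ | $1/2$ | 3 |
| $2/3$ | $2/5$ | $7/15$ | $2/3$ | 2 |

Since $\sigma>\beta$, Theorems 2 and 3 also show that the optimal exponent has a corner at $D=0$. The threshold $\gamma=1/3$, or $\beta=1/4$, is the point where the characteristic roots of (4) become complex. The same mechanism produces the optimal ratio $4$ in online bidding [13].

For a finite example, take $q=2^{256}$, $\gamma=1/2$, $E_1=0.375$ and $E_2=0.015$. Condition (10) holds. The layers have widths $\frac12,\frac14,\frac14$ and rates $0.73,\ 0.49,\ 0.33$, so $R^*=0.57$. By (6), $R_q>0.53$. By Theorem 4, none of the random ensembles reaches rate $0.491$, for any $Q$.

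## XII. Extension to exponentially large lists

**Theorem 5.** *For $\gamma>0$, $E_1>0$ and $\mu\ge0$,*
$$
\lim_{q\to\infty}R_q(E_1,-\mu)=\mu+\lim_{\epsilon\downarrow0}R^*(E_1,\epsilon).
$$

*Proof:* It suffices to show, for every $\epsilon>0$, that
$$
\mu+R_q(E_1,\epsilon)\;\le\;R_q(E_1,-\mu)\;\le\;\mu+\epsilon+R_q(E_1,\epsilon).
$$
For the left inequality, give each codeword to $\lceil q^{n\mu}\rceil$ messages and list them together. Then $P_e$ is unchanged, and $\bar L$ becomes at most $\lceil q^{n\mu}\rceil(1+\bar L)$.

For the right inequality, let $R>\mu+\epsilon$ and keep a uniformly random set of $M'=\lceil Mq^{-n(\mu+\epsilon)}\rceil$ messages. On average, $P_e$ is unchanged and $\bar L$ is multiplied by $(M'-1)/(M-1)$. By Markov's inequality, some set has both quantities at most three times their averages. $\square$

## XIII. Extension to noise with a power-law tail

Let $\|y-x\|$ denote the cyclic distance modulo $q$.

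**Theorem 6.** *The limits in Theorems 1, 3 and 5 remain valid if (1) is replaced by channels satisfying*
$$
c^{-1}(1+\|y-x\|)^{-1-\gamma}\le P(y|x)\le c\,(1+\|y-x\|)^{-1-\gamma},
$$
*with a constant $c\ge1$ independent of $q$.*

*Proof:* Inequality (14) holds with $\delta=\log c$, which tends to $0$. So the upper bounds are unchanged.

For the lower bounds, fix an integer $d$. Write each symbol with $d$ digits in base $p=\lceil q^{1/d}\rceil$, and use only inputs whose digits lie in $\{1,\dots,\lfloor p/4\rfloor\}$. For large $q$, such an input satisfies $p^{d-1}\le x\le q/2$. Hence $q-|y-x|\ge p^{d-1}$ for every output $y$.

Suppose that the highest digit in which $x$ and $y$ differ has weight $p^i$, with $i\ge1$. Since $p^{i-1}\le(x\bmod p^i)\le p^i/2$, we have $|y-x|\ge p^{i-1}$. Consequently, if $x$ and $y$ differ in $h$ digits, then $1+\|y-x\|\ge p^{h-2}$, and
$$
P(y|x)\le c\,p^{2(1+\gamma)}\cdot p^{-(1+\gamma)h}.
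$$
So (19) holds for alphabet size $p$ and length $nd$, up to a factor $(c\,p^{2(1+\gamma)})^n$.

Use the code of Section VI with these parameters. Reduce its first alphabet to $\lfloor p^{w_1}/4\rfloor$ letters, so that the product alphabet fits in the permitted digits. Lemmas 3 and 4 need only $q_j\le p^{w_j}$, and the additional loss of rate vanishes as $q\to\infty$. In this limit, the extra factor lowers both exponents by $2(1+\gamma)/d$. Let $d\to\infty$, and use the continuity of $R^*$ under a common shift of the exponents.

The proof of Theorem 5 does not depend on the channel. $\square$
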